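# A Short Proof of the Response-Time Bound for Multi-Resource Pipeline Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LevelSched algorithm of Garofalakis and Ioannidis schedules independent operator pipelines on identical sites, each with $d$ time-shared and $s$ space-shared resources. Suppose that no operator clone needs more than a fraction $\lambda<1$ of any space-shared resource of a site, and that each pipeline passes the algorithm's schedulability test. Their main theorem then bounds the performance ratio by $d^2(1+\frac{s}{1-\lambda})+\frac{2s^2}{1-\lambda}+1$. In this paper, we give a short, self-contained proof for the same algorithm under the same hypotheses. It cuts each list of clones at one density, fixed in advance, and applies averaging on each side of the cut. It also lowers the first term to $d(1+\frac1{1-\lambda})$. For fixed $d$, we obtain the running time stated in their theorem when $s=1$. For larger fixed $s$, we obtain it after a small change in site selection that preserves the performance bound.

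## 1 Introduction

A query operator in a shared-nothing database system uses two kinds of resources. *Time-shared* (TS) resources, such as CPUs and disks, can take on more work at the price of a longer execution. *Space-shared* (SS) resources, such as memory, have hard capacities. Each operator is split into *clones* that run on single sites, and all the clones of a pipeline must run simultaneously. The difficulty for a scheduler is that the site with the least work may have no memory left.

Garofalakis and Ioannidis [GI97, GI14] address this problem with the LevelSched algorithm. It groups pipelines into layers and list-schedules each layer in order of work per unit of space. Their main result [GI14, Theorem 4.3] bounds the response time for a set $S$ of clones on $P$ sites. With the notation and assumptions of Section 2, it reads

$$
T^{par}\;<\;d^2\Big(1+\frac{s}{1-\lambda}\Big)\frac{l(S^W)}{P}+\frac{2s^2}{1-\lambda}\cdot\frac{l(S^{TV})}{P}+T^{max}(S). \tag{1}
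$$

The core of their proof takes the most loaded site of a finished layer and reconstructs how its load arose.

**Our Contributions.** We replace that reconstruction with two direct comparisons. While the clones being placed are dense in work, the site with the least total work has room, so ordinary list scheduling applies. After that, work is bounded by a fixed multiple of space, so the site with the least total demand cannot have gained much load. That site always has room, which also settles schedulability.

The argument needs no critical site, critical clone, or inequalities between ratios of sums. It proves (1) for the unchanged algorithm, with the first coefficient reduced to $d(1+\frac1{1-\lambda})$.

The theorem in [GI14] also states a running time of $O(N|S|\log(P|S|))$ for $N$ pipelines, which its proof does not address. For fixed $d$ and $s$, we prove $O(|S|\log^s|S|)$. This gives the stated time when $s=1$, but not in general when $s\ge2$. For $s\geq 2$, we reach the stated time only with a slightly restricted choice of sites, which takes $O(|S|\log|S|)$ time and is covered by the same response-time proof.

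**Roadmap.** Section 2 fixes the model and its assumptions. Section 3 describes the algorithms and states the results. Section 4 compares our argument with earlier work, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem Formulation

This section recalls the part of the model of [GI14] that the theorem uses.

### 2.1 System and Pipeline Model

There are $P$ identical sites, each with $d$ TS resources and $s$ SS resources of unit capacity. A clone $c$ has a stand-alone time $T_c$, a *work vector* $\overline W_c\in\mathbb R_{\ge0}^d$, and a *demand vector* $\overline V_c\in\mathbb R_{\ge0}^s$. The set $S$ of all clones is partitioned into $N\geq1$ nonempty, independent *pipelines*.

For a set $Q$ of clones, let $T^{max}(Q)=\max_{c\in Q}T_c$. The clones of a pipeline $C$ start and finish together, so each $c\in C$ holds its demand for at least $\tau_c=T^{max}(C)$ time units. Its *volume vector* is $\tau_c\overline V_c$. We write $Q^W$, $Q^V$, and $Q^{TV}$ for the multisets of work, demand, and volume vectors of $Q$.

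The *length* $l(\overline x)$ of a vector is its largest component. The length of a multiset of vectors is the length of its sum.

A *layer* is a set $Q$ of clones, made up of whole pipelines, that run concurrently. Within a layer, we identify a site $B$ with the set of clones placed on it so far. It must satisfy $l(B^V)\le1$, and its *load* is $h(B)=l(B^W)$. The layer takes time

$$\max\{\,T^{max}(Q),\ \max_B h(B)\,\}.$$

Layers run one after another, so their times add up to the response time $T^{par}$.

### 2.2 Problem Statement

> **Given:** $N$ independent pipelines and $P$ sites.
>
> **Find:** A schedule of minimum response time that respects the SS capacities and runs the clones of each pipeline together.

In time $T$, the system supplies $PT$ units of work on each type of TS resource and $PT$ units of volume on each type of SS resource. Hence every schedule, layered or not, takes time at least

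$$LB(S,P)=\max\Big\{T^{max}(S),\ \frac{l(S^W)}P,\ \frac{l(S^{TV})}P\Big\}.$$

### 2.3 Assumptions

The first assumption below is explicit in the theorem of [GI14]. The other two are implicit in its model and algorithm.

**A.1 Granularity.** For some $\lambda<1$, every clone has $l(\overline V_c)\le\lambda$.

**A.2 Well-Formed Clones.** Every clone has $T_c>0$, $l(\overline W_c)\le T_c$, and $l(\overline V_c)>0$. A clone cannot use a resource for longer than it runs, and the algorithm divides by $l(\overline V_c)$.

**A.3 Each Pipeline Fits in a Layer.** Every pipeline $C$ has $l(C^V)\le P(1-\lambda)/s$. Otherwise LevelSched cannot form its layers.

## 3 The Scheduling Algorithms and Their Bounds

We treat one layer first, then a sequence of layers, and finally the running time. Both algorithms are those of [GI14]. Ties may be broken arbitrarily.

### 3.1 Notation and Definitions

The analysis uses three numbers per clone:

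$$w(c)=l(\overline W_c),\qquad v(c)=l(\overline V_c),\qquad u(c)=\tau_c\,v(c).$$

We extend them to sets by *addition*, so that $w(Q)=\sum_{c\in Q}w(c)$, and likewise for $v$ and $u$. The *density* of $c$ is $w(c)/v(c)$.

Every finite multiset $X$ of nonnegative $n$-dimensional vectors satisfies

$$
l(X)\ \le\ \sum_{\overline x\in X}l(\overline x)\ \le\ \sum_{i=1}^n\sum_{\overline x\in X}x[i]\ \le\ n\,l(X). \tag{2}
$$

In particular, $h(B)\le w(B)$, and adding a clone $c$ to a site raises its load by at most $w(c)$.

Call a site $B$ *open* if $v(B)\le1-\lambda$. By (2) and A.1, an open site has room for any clone.

### 3.2 Scheduling a Single Layer

> **Algorithm PipeSched$(Q,P)$**
>
> 1. Sort the clones of $Q$ by non-increasing density.
> 2. Place each clone in turn on a site of least load among those that have room for it.

**Lemma 3.1.** *Let $Q$ be a nonempty set of clones satisfying A.1, A.2, and $v(Q)\le P(1-\lambda)$. Then PipeSched places every clone of $Q$, and the resulting layer takes time at most*

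$$\Big(1+\frac1{1-\lambda}\Big)\frac{w(Q)}P+T^{max}(Q).$$

*The same holds if Step 2 chooses a site of least load among the open sites only.*

We call this alternative choice the *open-site rule*. Neither $d$ nor $s$ appears in the lemma, and its work term adds up exactly over layers.

### 3.3 Scheduling Multiple Independent Pipelines

> **Algorithm LevelSched$(S,P)$**
>
> 1. Sort the pipelines by non-increasing $T^{max}$.
> 2. Scan this list, adding pipelines to the current layer $Q$ as long as $l(Q^V)\le P(1-\lambda)/s$ remains true. A pipeline that would violate this test starts the next layer.
> 3. Schedule each layer with PipeSched.

**Theorem 3.1.** *Under A.1–A.3, LevelSched produces a feasible schedule with*

$$
\begin{aligned}
T^{par}\;&<\;d\Big(1+\frac1{1-\lambda}\Big)\frac{l(S^W)}P+\frac{2s^2}{1-\lambda}\cdot\frac{l(S^{TV})}P+T^{max}(S)\\
&\le\;\Big[d\Big(1+\frac1{1-\lambda}\Big)+\frac{2s^2}{1-\lambda}+1\Big]\,LB(S,P).
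\end{aligned}
$$

*The same holds with the open-site rule.*

Since $d,s\ge1$, this implies (1) and the performance ratio of [GI14]. The next example shows that the remaining factor $d$ is needed in a bound of this form.

**Example 3.1.** Take $P=1$ and $d$ pipelines of $m$ clones each, with $m$ large. Each clone of pipeline $i$ has time $1$, the $i$-th unit vector as its work vector, and demand $(1-\lambda)/(sm)$ on every SS resource. Each pipeline fills a layer, so $T^{par}=dm$. Here $l(S^W)=m$, while $l(S^{TV})$ and $T^{max}(S)$ do not depend on $m$. Thus the coefficient of $l(S^W)/P$ cannot be less than $d$. ∎

### 3.4 Running Time

**Proposition 3.1.** *Assume A.1–A.3, fixed $d$ and $s$, and unit-cost arithmetic. Then LevelSched can be implemented in time $O(|S|\log^s|S|)$. With the open-site rule, it can be implemented in time $O(|S|\log|S|)$.*

The difference arises because the original rule compares a clone with the remaining capacities of nearly full sites in all $s$ dimensions. The response-time guarantee does not depend on those comparisons.

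## 4 Related Work

The model, the algorithms, and the lower bound are due to Garofalakis and Ioannidis [GI96, GI97, GI14]. Their proof of (1), given in the appendix of [GI14], is the only earlier one that we know.

That proof first establishes schedulability in a separate lemma. It then selects the most loaded site of a finished layer and finds the clone that took this site past $d\,l(Q^W)/P$. Returning to the next placement on that site, it shows that some lightly loaded site was nearly full. Two inequalities between ratios of sums then bound the density of the later clones on the selected site. Bounding their total demand costs a factor $s$, and adding up the layers costs a second factor $d$.

Our cut is the scalar counterpart of the density bound that they derive, and we owe that quantity to their analysis. What is new is to fix it at the outset and to compare each later placement with an open site. The first change removes the reconstruction, and the second removes the factor $s$. Keeping the additive quantity $w$ until the last line removes the second factor $d$.

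The other ingredients are classical. Comparison with a site of at most average work is Graham's argument [Gra66]. The bound on the sum of the layers' $T^{max}$ values is the Next-Fit Decreasing Height argument of Coffman et al. [CGJT80], used here as in [GI14]. Inequality (2) is Lemma A.1 of [GI14], proved here by the usual summation over coordinates. Replacing vectors by scalars is standard in vector scheduling [CK04], and Azar, Das, and Sun [ADS26] use the largest coordinate in a recent shelf algorithm. Splitting jobs at a threshold on the ratio of work to storage is a known way to design bicriteria algorithms [CC01, SDM08]. Here the split occurs only in the analysis.

## 5 Conclusions

Under the original hypotheses, the response-time guarantee of LevelSched follows from two averaging observations, one density cut, and the standard shelf argument. The resulting work coefficient is linear in $d$ and independent of $s$. Like the original theorem, ours concerns independent pipelines and gives no bound for plans with blocking constraints. We also leave open whether the original site-selection rule can meet the running time stated in [GI14] for all fixed $s\ge2$.

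## A Proofs of Theoretical Results

**Proof of Lemma 3.1.** Put $A=w(Q)/P$, $\theta=A/(1-\lambda)$, and $T=T^{max}(Q)$. By averaging, at every step some site is open, and some site $X$ has $w(X)\le A$. The first fact shows that every clone is placed. It remains to bound all loads by $A+T+\theta$. We may assume $A>0$, since otherwise all loads are zero.

Under either selection rule:

> $(*)$ If $X$ is open just before $c$ is placed, then the site receiving $c$ has new load at most $h(X)+w(c)$.

*Clones of density greater than $\theta$.* These come first. When such a clone $c$ is about to be placed, take a site $X$ with $w(X)\le A$. All clones on $X$ have density greater than $\theta$, so $v(X)\le A/\theta=1-\lambda$, and $X$ is open. Since $h(X)+w(c)\le A+T$, property $(*)$ keeps every load at most $A+T$ throughout this phase.

*The remaining clones.* Each of these has $w(c)\le\theta\,v(c)$. When such a clone $c$ is about to be placed, take any open site $X$. Its load has grown by at most $\theta\,v(X)$ since the first phase ended. By $(*)$, the new load is at most

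$$A+T+\theta\,\big(v(X)+v(c)\big)\ \le\ A+T+\theta. \qquad ∎$$

**Proof of Theorem 3.1.** Let $Q_1,\dots,Q_k$ be the layers, and put $T_j=T^{max}(Q_j)$ and $\kappa=P(1-\lambda)/s$. By (2), $v(Q_j)\le s\kappa=P(1-\lambda)$. So Lemma 3.1 applies to every layer, the schedule is feasible, and

$$T^{par}\le\Big(1+\frac1{1-\lambda}\Big)\frac{w(S)}P+T^{max}(S)+\sum_{j=2}^kT_j .$$

For $j\ge2$, let $R_j$ consist of $Q_{j-1}$ and the first pipeline of $Q_j$. This set failed the test in Step 2, so $v(R_j)\ge l(R_j^V)>\kappa$. By Step 1, each of its clones has $\tau_c\ge T_j$. Hence $u(R_j)>\kappa T_j$. No clone lies in more than two of the sets $R_j$, so

$$\sum_{j=2}^kT_j<\frac{2u(S)}{\kappa}.$$

This also holds for $k=1$, because $u(S)>0$. Finally, (2) gives $w(S)\le d\,l(S^W)$ and $u(S)\le s\,l(S^{TV})$. Substitution yields the first inequality of the theorem, and the definition of $LB$ yields the second. ∎

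**Proof of Proposition 3.1.** Forming the layers and doing all the sorting takes $O(|S|\log|S|)$ time. Empty sites are interchangeable, so a layer $Q$ needs records for only $n=\min\{P,|Q|\}$ sites. Each placement selects one record and updates it. There are therefore $O(|S|)$ data-structure operations in total, including initialization.

For the open-site rule, keep the open sites in a heap ordered by load, and discard a site when it ceases to be open. Each operation takes $O(\log|S|)$ time.

For the original rule with $s=1$, keep the sites in a balanced search tree ordered by used capacity, with each node recording a least-loaded site of its subtree. The sites with room for a given clone form a prefix of this order, so selection and update take $O(\log|S|)$ time.

For the original rule with $s\ge2$, each further SS resource restricts one more coordinate to a range. Willard and Lueker [WL85] show that such a restriction can be added to a dynamic structure on $n$ records at the cost of a factor $O(\log n)$ per operation, provided that the query is decomposable. This means that its answer on a disjoint union can be computed in constant time from its answers on the two parts. Finding a minimum is decomposable, so $s-1$ applications give $O(\log^s|S|)$ time per operation. ∎
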